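# How Sparse Can Observations Be? A Sharp Worst-Case Threshold for Source Detection on Trees with False Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how sparsely the infected nodes of a tree can be sampled before false reports hide the information source. We use the heterogeneous SIR model of Zhu and Ying on infinite trees with bounded degrees at least $g+1$ and contact probabilities at least $q$, where $1/g<q<1$. Infected nodes are sampled independently with probability at least $\delta$. In addition, every node is reported independently with a known probability $\eta>0$.

We prove that there is a critical sampling rate $\delta_c(\eta)$. Above it, a modified Jordan center locates the source of a surviving epidemic within a constant distance with high probability, once the elapsed time is of order $\log\log$ of the number of candidates. Below it, on the regular tree with immediate recovery, no estimator is asymptotically better than a blind guess, even if it knows every parameter. We show that $\delta_c=0$ exactly when $gq^2\ge1$. When $gq^2<1$ and $\eta\to0$,
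$$\delta_c(\eta)\sim \eta^{1-\rho}\left(\frac{g\ln g}{(g-1)\ln(1/\eta)}\right)^{\rho},\qquad \rho=\log_g\frac1q .$$

## I. Introduction

In this paper, we study the limits of source detection from sparse observations. Zhu and Ying [1] considered a susceptible-infected-recovered (SIR) epidemic on a tree in which every node has at least $g$ children and every contact succeeds with probability at least $q$. They proved that if $gq>1$, the Jordan center of the reported nodes is within $O(1)$ hops of the source with high probability. Their estimator needs no knowledge of the recovery probabilities, and any fixed sampling rate $\delta>0$ suffices.

This guarantee assumes that every report is correct. We ask how much of it any estimator can retain when a small fraction $\eta$ of all nodes are reported regardless of their state. Two features of [1] make the question delicate: only nodes that are still infected are sampled, and recovery may be fast. The only trace of the epidemic may then be a front of about $(gq)^t$ nodes scattered over a sphere of about $g^t$ nodes.

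We find that tolerance of every sampling rate survives if and only if $gq^2\ge1$. In the remaining range $1/g<q<1/\sqrt g$, every $\eta>0$ imposes a positive minimum sampling rate in the worst case. We compute this rate as $\eta\to0$, including its logarithmic factor and leading constant. It is much larger than $\eta$, and also much larger than the value $\sqrt\eta$ given by a second moment bound. For example, if $g=8$ and $q=1/4$, it is asymptotic to $(1.78\ldots)\,\eta^{1/3}(\ln(1/\eta))^{-2/3}$.

The lower bound holds for a homogeneous epidemic with known parameters. The matching estimator works on all bounded-degree trees of the class and uses only lower bounds on the contact and sampling probabilities.

### A. Related Works

Source detection from correct observations was studied for the SI model in [2], for the SIR model in [1], [3], and for immediate recovery in [4]. For observations with false positives, [5], [6] give sufficient conditions for detecting an epidemic or identifying its network, [7] evaluates belief propagation numerically, and [8] treats noisy time series. To our knowledge, the critical sampling rate for a single SIR snapshot has not been determined before.

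The closest mathematical results come from two other areas.

1. Janson and Mossel [9] proved that the Kesten–Stigum bound is the threshold for reconstruction on trees under arbitrarily heavy noise, for ergodic chains away from criticality. The condition $gq^2=1$ is its analogue here.
2. For $g=2$, our likelihood ratio is equivalent to the hierarchical pinning recursion of [10]. Giacomin, Lacoin and Toninelli [11], [12] established the corresponding weak-disorder dichotomy, including the marginal case.

The role of $gq^2$ is therefore expected from these works. They do not find the critical noise level when $gq^2<1$. In our setting, the variance criterion of [11] gives only $\delta_c\ge c\sqrt\eta$. Our contributions are the exact asymptotics of $\delta_c$ and the proof that this single value separates bounded-error localization from blind guessing.

The potential in Lemma 8 is adapted from an identity of Collet, Eckmann, Glaser and Martin [13] for the integer-valued recursion now called the Derrida–Retaux model [14]. That identity is not exact for our recursion, and our main technical step bounds its accumulated error. Moment criteria related to ours appear for directed polymers [15]. The use of two surviving one-time-slot subtrees to confine the estimator comes from [1], [3].

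## II. A Heterogeneous SIR Model with False Reports

Fix integers $\Delta>g\ge2$, and fix $q\in(1/g,1)$, $\eta\in(0,1)$ and $\delta\in(0,1]$. The network is an infinite tree whose degrees lie between $g+1$ and $\Delta$. We write $d$ for hop distance and $B(u,r)$ for the ball of radius $r$ around $u$. For adjacent nodes $u$ and $v$, $T_v^{-u}$ is the component containing $v$ after their edge is removed.

Time is slotted, and only the source $v^*$ is infected at time $0$. In each slot, every node $u$ that was infected at the start of the slot contacts each susceptible neighbor $v$ and infects it with probability $q_{uv}\ge q$. Node $u$ then recovers permanently with probability $p_u\in[0,1]$. All these trials are independent. The case $p_u=1$ is called *immediate recovery*.

A snapshot is taken at the end of slot $t$. Each node $v$ that is infected at that moment produces a *true report* with probability $\delta_v\ge\delta$. Every node, whatever its state, also produces a *false report* with probability $\eta$. The reporting coins are independent of each other and of the epidemic. We observe $\mathbf Y=(Y_v)$, where $Y_v=1$ if $v$ produces a report of either kind and $Y_v=0$ otherwise.

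We call a tree together with such parameters an *instance*. The true reports alone form an unbiased sample in the sense of [1].

## III. Problem Formulation

False reports produce every finite pattern somewhere in an infinite tree. We therefore give the estimator a finite candidate set $W$ that contains $v^*$. It may use reports from the whole tree.

We measure the error conditionally on the event $\mathcal S$ that infinitely many nodes are eventually infected. Every instance has $\Pr(\mathcal S)\ge\theta$, where $\theta>0$ is the survival probability of the branching process with $\mathrm{Bin}(g,q)$ offspring.

The analysis rests on two distributions of reports on the leaves of the $g$-ary tree of depth $n$.

- Under $P_n$, there are only false reports.
- Under $Q_n$, each edge is open independently with probability $q$. In addition to the false reports, each leaf joined to the root by open edges produces a true report with probability $\delta$.

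Let $\Lambda_n=dQ_n/dP_n$, written $\Lambda_n^\delta$ when the dependence on $\delta$ matters, and let $M_n(s)=\mathbb E_{P_n}[\Lambda_n^s]$. Set
$$\gamma=\frac{\ln g}{\ln(1/q)},\qquad \alpha=\frac{\ln g}{\ln(gq)}.$$
Then $\gamma,\alpha>1$, $1/\gamma+1/\alpha=1$ and $gq^\gamma=1$. Moreover, $\gamma<2$ exactly when $gq^2<1$.

We call $\delta$ *informative* if $\sup_n M_n(s)=\infty$ for some $s\in(1,\gamma)$. The *critical sampling rate* $\delta_c(\eta)$ is the infimum of the informative values in $(0,1]$, or $1$ if there are none.

## IV. Main Results

### A. Main result 1: Bounded error above $\delta_c$, blind guessing below it

**Theorem 1.**

**(a)** *Let $\delta>\delta_c(\eta)$ and $\epsilon\in(0,1)$. There are constants $d_\epsilon=d_\epsilon(g,q,\Delta)$ and $C=C(g,q,\Delta,\delta,\eta,\epsilon)$ and an estimator $\hat v$ such that*
$$\Pr\big(d(\hat v,v^*)\le d_\epsilon\mid\mathcal S\big)\ge1-\epsilon$$
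*for every instance, every finite $W\ni v^*$ and every $t\ge C\ln\ln(3|W|)$. The estimator uses only the tree, $W$, $\mathbf Y$ and $(g,q,\Delta,\delta,\eta,\epsilon)$.*

**(b)** *Let $\delta<\delta_c(\eta)$. Consider the $(g+1)$-regular tree with $q_{uv}=q$, $p_v=1$ and $\delta_v=\delta$ everywhere. There is a sequence $\epsilon_t\to0$ such that the following holds for every finite $W$, every $r\ge 0$ and every estimator, even one that knows $t$ and all the parameters. If $v^*$ is uniform on $W$, then*
$$\Pr\big(d(\hat v,v^*)\le r\mid\mathcal S\big)\le\max_u\frac{|W\cap B(u,r)|}{|W|}+\epsilon_t. \tag{1}$$

The first term in (1) is attained without looking at the snapshot. For example, let $W$ be a ball of radius $t$. Above the threshold the error is $O(1)$. Below it, for each fixed $k$, the error exceeds $t-k$ with probability at least $1-g^{-k}-o(1)$.

The proof has three steps.

1. An unbounded moment of order below $\gamma$ yields a pattern of reports whose $P_n$-probability is much smaller than the $\alpha$-th power of its $Q_n$-probability.
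2. We amplify this pattern into tests that detect a front with constant probability and have doubly exponentially small false alarm probability. Their outcomes replace the individual reports in the Jordan center.
3. For the converse, we continue $\Lambda_n^\delta$ analytically in $\delta$. Bounded moments then extend indistinguishability from very small $\delta$ to every $\delta<\delta_c$.

### B. Main result 2: The critical sampling rate

**Theorem 2.**

**(a)** *If $gq^2\ge1$, then $\delta_c(\eta)=0$ for every $\eta\in(0,1)$.*

**(b)** *If $gq^2<1$, then $\delta_c(\eta)>0$ for every $\eta\in(0,1)$. As $\eta\to0$ with $g$ and $q$ fixed,*
$$\delta_c(\eta)=(1+o(1))\,\delta_*(\eta),\qquad \delta_*(\eta)=\eta^{1-1/\gamma}\left(\frac{g\ln g}{(g-1)\ln(1/\eta)}\right)^{1/\gamma}.$$

The proof of the asymptotic formula follows the potential
$$\mathbb E_{P_n}[\Lambda_n^\gamma\ln\Lambda_n]-\frac{g\ln(1/q)}{g-1}\,\mathbb E_{P_n}[\Lambda_n^\gamma].$$

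1. From one level to the next, the potential is multiplied by a positive factor, up to an error term.
2. The normalized errors are bounded by a telescoping sum, so their total is $O(M_0(\gamma)-1)$.
3. At the scale $\delta_*$ this total tends to zero. The sign of the initial potential then decides whether $\delta$ is informative.

### C. The Screened Jordan Center

We now define the estimator of Theorem 1(a). For each directed edge $(u,v)$, fix an infinite $g$-ary subtree of $T_v^{-u}$ rooted at $v$, and let $L(u,v,n)$ be its $n$-th level. We say that the test $(u,v,n)$ *fires* if the reports on $L(u,v,n)$ belong to the event $A_n$ of Lemma 5. The integers $\tau$ and $n_W$ below are chosen in the proof.

1. Run every test $(u,v,n)$ with $d(v,W)\le\tau$ and $n\ge n_W$.
2. For each $w\in W$, compute the *screened eccentricity*
$$\hat e(w)=\sup\{d(w,v)+n:\ (u,v,n)\text{ is run and fires, and }w\notin T_v^{-u}\},$$
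where $\sup\emptyset=0$.
3. Output a node $\hat v\in W$ that minimizes $\hat e$.

For $w\notin T_v^{-u}$, every node of $L(u,v,n)$ is at distance exactly $d(w,v)+n$ from $w$. A test therefore certifies a distance to an infected node without deciding which reports are true. If an upper bound on $t$ is available, tests with larger $n$ can be omitted, and the procedure is finite.

### D. Discussion: Robustness

Without false reports, the condition $gq>1$ of [1] permits every sampling rate. Theorems 1 and 2 show that with any $\eta>0$ the exact condition becomes $gq^2\ge1$. They also show that unknown heterogeneity does not raise the worst-case threshold, since a known homogeneous instance already attains it.

The next result shows that the obstruction persists with slower recovery, and that the order $\ln\ln|W|$ in Theorem 1(a) cannot be reduced.

**Proposition 3.** *Consider the $(g+1)$-regular tree with $q_{uv}=q$, $p_v=p\in(0,1]$ and $\delta_v=\delta$ everywhere. Let $v^*$ be uniform on $W$.*

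**(a)** *Put $\bar q=q/(1-(1-q)(1-p))$. If $g\bar q^{\,2}<1$, there is $c=c(g,q,p)>0$ such that (1) holds, with $\epsilon_t\to0$, whenever $\delta^2\le c\eta$.*

**(b)** *For fixed $r$ and $t\le\frac12\log_g\ln|W|$, every estimator has $\Pr(d(\hat v,v^*)\le r\mid\mathcal S)\to0$ as $|W|\to\infty$.*

## V. Proofs

### A. The likelihood ratio

Expectations of functions of the reports are taken under pure noise. Put $\chi_v=(Y_v-\eta)/\eta$, which has mean $0$ and variance $(1-\eta)/\eta$. Let $\mathcal C$ be the random set of leaves joined to the root by open edges. Then
$$\Lambda_n^\delta=\mathbb E_{\mathcal C}\prod_{v\in\mathcal C}(1+\delta\chi_v). \tag{2}$$
In particular, $\Lambda_n$ is an increasing function of the reports. Splitting at the root gives
$$\Lambda_{n+1}=\prod_{i=1}^g\big(1-q+q\Lambda_n^{(i)}\big), \tag{3}$$
where the $\Lambda_n^{(i)}$ are independent copies of $\Lambda_n$.

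For $z\ge0$, let $U_z$ be the Markov operator that independently keeps each coordinate with probability $e^{-z}$ and otherwise resamples it from $\mathrm{Bernoulli}(\eta)$. It multiplies $\prod_{v\in A}\chi_v$ by $e^{-z|A|}$, and this rule defines $U_z$ for complex $z$ as well. By (2),
$$U_z\Lambda_n^\delta=\Lambda_n^{\delta e^{-z}}. \tag{4}$$
Jensen's inequality now shows that $M_n(s)$ is nondecreasing in $\delta$ for $s\ge1$. Hence every $\delta>\delta_c$ is informative.

**Lemma 4.** *If $gq^2\ge1$, every $\delta>0$ is informative. If $gq^2<1$, then $M_n(2)\to1$ for all sufficiently small $\delta$, and $\delta_c>0$.*

*Proof.* Let $x_n=M_n(2)-1$. By (3),
$$x_0=\delta^2(1-\eta)/\eta,\qquad x_{n+1}=(1+q^2x_n)^g-1 .$$

If $gq^2<1$, then $0$ is an attracting fixed point, so $x_n\to0$ for small $\delta$. Since $\gamma<2$, such a $\delta$ is not informative.

If $gq^2>1$, then $x_n\ge(gq^2)^nx_0\to\infty$ and $2<\gamma$, so $\delta$ is informative.

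If $gq^2=1$, then $\gamma=2$ and $x_{n+1}\ge x_n+x_n^2/4$, so $x_n\to\infty$. By continuity in $s$, we have $M_n(s)\ge2g^2$ for some $n$ and some $s\in(1,2)$. Whenever $M_k(s)\ge2g^2$, (3) gives
$$M_{k+1}(s)\ge(q^sM_k(s))^g\ge(M_k(s)/g)^2\ge2M_k(s).$$
Thus $M_k(s)\to\infty$. ∎

### B. Proof of Theorem 1

**Lemma 5 (Front tests).** *There are $c>0$ and an integer $J\ge1$, depending only on $g$ and $q$, with the following property. If $\delta$ is informative, there are an integer $n_0$ and increasing events $A_n$, $n\ge n_0$, such that*
$$Q_n(A_n)\ge c,\qquad P_n(A_n)\le\exp\big(-2^{\lfloor(n-n_0)/J\rfloor}\big).$$

*Proof.* Let $Z_j$ be the branching process with $\mathrm{Bin}(g,q)$ offspring, and let $\mu=gq$. We use two standard facts: $\mathbb EZ_j^2\le K\mu^{2j}$ for a constant $K$, and $Z_j\to\infty$ almost surely on survival. Put $c_0=\min\{1/(1+K),\theta/2\}$. Choose $J$ with
$$\Pr(\mathrm{Bin}(Z_J,c_0)\ge2)\ge c_0,$$
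and put $\xi=e^{-1}g^{-2J-1}$.

Given an event $A$ at depth $n$, consider a tree of depth $n+j$ and count the level-$j$ subtrees in which $A$ occurs. Under $P_{n+j}$, the count is $\mathrm{Bin}(g^j,P_n(A))$. Under $Q_{n+j}$, it stochastically dominates $\mathrm{Bin}(Z_j,Q_n(A))$. We omit depth subscripts when they are clear.

**Step 1: A rare pattern.** A uniform bound on $y^\gamma P_n(\Lambda_n>y)$ would bound every moment of order below $\gamma$. Since $\delta$ is informative, this quantity is unbounded over $n$ and $y>0$.

Let $A=\{\Lambda_n>y\}$, which is increasing. Put $a=P_n(A)$ and $b=Q_n(A)\ge ya$. Since $\gamma(\alpha-1)=\alpha$, we can choose $n$ and $y$ so that $a>0$ and
$$a/b^\alpha\le(ay^\gamma)^{1-\alpha}\le\xi .$$

**Step 2: Constant detection probability.** Choose $j\ge0$ with $1\le\mu^jb<\mu$, and put $n_0=n+j$. Let $F_0$ be the event that $A$ occurs in some level-$j$ subtree. Since $g=\mu^\alpha$,
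$$P(F_0)\le g^ja\le(\mu/b)^\alpha a\le g\xi .$$
For $H\sim\mathrm{Bin}(Z_j,b)$ we have $\mathbb EH\ge1$ and
$$\mathbb EH^2\le\mathbb EH+K(\mathbb EH)^2\le(1+K)(\mathbb EH)^2.$$
The second moment inequality gives $Q(F_0)\ge\Pr(H\ge1)\ge c_0$.

**Step 3: Repeated squaring.** Let $F_{k+1}$ be the event that $F_k$ occurs in at least two level-$J$ subtrees. Then $F_k$ is an increasing event at depth $n_0+kJ$. By induction and the choice of $J$, $Q(F_k)\ge c_0$. Also,
$$g^{2J}P(F_{k+1})\le\big(g^{2J}P(F_k)\big)^2,\qquad g^{2J}P(F_0)\le e^{-1}.$$
Hence $P(F_k)\le\exp(-2^k)$.

For $0\le r<J$, let $A_{n_0+kJ+r}$ be the event that $F_k$ occurs in the leftmost level-$r$ subtree. The path to that subtree is open with probability $q^r$, so the lemma holds with $c=q^Jc_0$. ∎

**Proof of Theorem 1(a).** Put $\epsilon'=\epsilon\theta/4$, and take $c$ and $A_n$ from Lemma 5. Choose positive integers $j,k,b$, in this order, such that
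$$\Pr(\mathrm{Bin}(g^j,c)\le1)\le\epsilon',\qquad \big(1-q^{g+g^2+\dots+g^j}\big)^k\le\epsilon',\qquad \Delta^{kj+1}(1-q)^b\le\epsilon' .$$
Set $\tau=kjb$. At most $|W|\Delta^{\tau+2}$ directed edges are tested. Let $n_W\ge n_0$ be the least integer with
$$|W|\Delta^{\tau+2}\sum_{n\ge n_W}P_n(A_n)\le\epsilon'. \tag{5}$$
By Lemma 5, $\tau+n_W\le C\ln\ln(3|W|)$ for a suitable $C$. Assume $t\ge\tau+n_W$.

**Step 1: The source has screened eccentricity at most $t$.** By (5), except with probability $\epsilon'$, none of the tests would fire on the false reports alone. In that case, every firing test has an infected node in its level $L(u,v,n)$. All infected nodes are within $t$ hops of $v^*$, so
$$\hat e(v^*)\le t. \tag{6}$$

**Step 2: Many nodes of one level are infected early.** Root the tree at $v^*$, and let $\phi(v)$ be the parent of $v$. We construct the epidemic from independent variables. Each node $v$ has a lifetime $R_v\in\{1,2,\dots,\infty\}$, the number of slots in which it makes contacts. Each $v\ne v^*$ has a delay $X_v\ge1$, geometric with parameter $q_{\phi(v)v}$. Node $v$ is infected exactly when its parent is infected and $X_v\le R_{\phi(v)}$, and this happens $X_v$ slots after the infection of its parent.

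Call the edge into $v$ *fast* if $X_v=1$. Edges are fast independently, each with probability at least $q$, and a fast edge transmits regardless of recovery. Let $\mathcal F_l$ be generated by the lifetimes at levels less than $l$ and the delays at levels at most $l$. It determines all infection times up to level $l$.

We play rounds $i=0,\dots,k-1$. If some node at level $ij$ is ever infected, round $i$ selects the first such node in a fixed order. The round succeeds if all edges of a fixed $g$-ary tree of depth $j$ below that node are fast. Given $\mathcal F_{ij}$, this has probability at least $q^{g+\dots+g^j}$. On $\mathcal S$ every round is played. Hence the probability that $\mathcal S$ occurs and all rounds fail is at most $\epsilon'$.

Except with a further probability $\epsilon'$, all delays up to level $kj$ are at most $b$. The $g^j$ bottom nodes of the first successful round are then infected at a common time $t_0\le\tau$.

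**Step 3: Two tests fire.** Fix $i$ and let $l=(i+1)j$. The event that round $i$ is the first success and $t_0\le\tau$ belongs to $\mathcal F_l$. Condition on $\mathcal F_l$ within this event. For each bottom node $v$, the test $(\phi(v),v,t-t_0)$ is run, because $d(v,v^*)\le\tau$ and $t-t_0\ge n_W$.

Mark a node of $L(\phi(v),v,t-t_0)$ if it produces a false report, or if it is joined to $v$ by fast edges and its true-report coin succeeds. A node of the second kind is infected exactly in slot $t$, so it has not yet recovered. Thus every marked node is reported.

The marks stochastically dominate $Q_{t-t_0}$ and are independent for different $v$. Since $A_{t-t_0}$ is increasing, the number of these tests that fire dominates $\mathrm{Bin}(g^j,c)$. Except with probability $\epsilon'$, tests therefore fire at two distinct bottom nodes $v_1$ and $v_2$.

**Step 4: The distance bound.** The subtrees below $v_1$ and $v_2$ are disjoint, so any $w\in W$ lies outside at least one of them, say the one below $v_1$. Then
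$$\hat e(w)\ge d(w,v_1)+t-t_0\ge d(w,v^*)+t-2\tau .$$
Together with (6), this gives $d(\hat v,v^*)\le2\tau$. The excluded part of $\mathcal S$ has probability at most $4\epsilon'\le\epsilon\Pr(\mathcal S)$. Part (a) follows with $d_\epsilon=2\tau$. ∎

For the converse, we use the following theorem of Stein [16, Ch. III, Theorem 1 and its proof].

> Let $(U_z)_{z\ge0}$ be a symmetric Markov semigroup on a finite probability space, and let $1<s\le2$. Its analytic extension satisfies $\|U_zf\|_s\le\|f\|_s$ for every $z\neq0$ with $|\arg z|<\pi(1-1/s)$.

The bound does not depend on the size of the space. It comes from interpolating between the $L^1$ contraction for real $z\ge0$ and the $L^2$ contraction for $\operatorname{Re}z\ge0$.

**Lemma 6 (Indistinguishability).** *If $\delta<\delta_c$, then $\|Q_n-P_n\|_{\mathrm{TV}}\to0$.*

*Proof.* Since $\delta_c>0$, Lemma 4 gives $gq^2<1$, so $\gamma<2$. Fix $\delta'\in(\delta,\delta_c)$ and $s\in(1,\gamma)$. As $\delta'$ is not informative, $\sup_n\|\Lambda_n^{\delta'}\|_s<\infty$.

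Let $E_n$ be an event with $Q_n(E_n)-P_n(E_n)=\|Q_n-P_n\|_{\mathrm{TV}}$ at sampling rate $\delta$. Define
$$\Phi_n(z)=\mathbb E\big[\mathbf 1_{E_n}\,(U_z\Lambda_n^{\delta'}-1)\big].$$
These functions are entire. By Stein's theorem, they are uniformly bounded on the sector $|\arg z|<\pi(1-1/s)$.

For every sufficiently large real $z$, (4) and Lemma 4 give
$$|\Phi_n(z)|\le\|\Lambda_n^{\delta'e^{-z}}-1\|_2\to0.$$
By Vitali's convergence theorem, $\Phi_n\to0$ throughout the sector. Taking $z=\ln(\delta'/\delta)>0$ proves the lemma. ∎

**Proof of Theorem 1(b).** Let $P$ be the law of the false reports on the whole tree, and fix the source. With immediate recovery, the nodes in the infected state at time $t\ge1$ are the level-$t$ nodes joined to the source by fast edges. The reports on that level consist of $g+1$ independent blocks, each with law $(1-q)P_{t-1}+qQ_{t-1}$. All other reports are independent noise. By Lemma 6, the total variation distance $a_t$ between the law of $\mathbf Y$ and $P$ tends to zero.

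Let $b_t$ be the probability that $\mathcal S$ fails although some node is infected at time $t$. Then $b_t\to0$. When no node is infected, $\mathbf Y$ consists of the false reports, which are independent of $\mathcal S$. Thus, for every event $A$,
$$|\Pr(\mathbf Y\in A,\ \mathcal S^c)-\Pr(\mathcal S^c)P(A)|\le b_t .$$
Subtracting from the unconditional probability gives
$$|\Pr(\mathbf Y\in A\mid\mathcal S)-P(A)|\le(a_t+b_t)/\theta=:\epsilon_t. \tag{7}$$

Neither $\epsilon_t$ nor $\Pr(\mathcal S)$ depends on the source. Apply (7) with source $w$ and $A=\{d(\hat v,w)\le r\}$, and average over $w\in W$. The success probability is at most
$$\mathbb E_P\frac{|W\cap B(\hat v,r)|}{|W|}+\epsilon_t,$$
which gives (1). For a randomized estimator, first condition on its random seed. ∎

### C. Proof of Theorem 2

Lemma 4 proves part (a) and the positivity in part (b). From now on, assume $gq^2<1$, so that $1<\gamma<2$. Put
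$$\lambda=\ln(1/q),\qquad \beta=\frac{g\lambda}{g-1},\qquad s_0=\frac{1+\gamma}2 .$$
For $y\ge0$, define
$$f_s(y)=y^s-1-s(y-1),\qquad h_s(y)=q^sf_s(y)-f_s(1-q+qy).$$

**Lemma 7 (Defect inequality).** *There is $C_0=C_0(g,q)$ such that $h_s(y)\ge0$ and $|\partial_sh_s(y)|\le C_0h_s(y)$ for all $y\ge0$ and $s\in[s_0,\gamma]$.*

*Proof.* In this proof, primes denote derivatives in $y$, and all constants are uniform over $s\in[s_0,\gamma]$. Let $a=(1-q)/q$. We have $h_s(1)=h_s'(1)=0$ and, for $y>0$,
$$h_s''(y)=s(s-1)q^s\big[y^{s-2}-(y+a)^{s-2}\big]=s(s-1)(2-s)q^s\int_y^{y+a}u^{s-3}\,du>0 .$$
Taylor's formula gives
$$h_s(y)=\int_1^y(y-u)\,h_s''(u)\,du. \tag{8}$$
Let $\omega(y)=\min\{(y-1)^2,|y-1|\}$. Since $h_s''$ is positive and is bounded away from zero on $[1/2,2]$, (8) gives $h_s\ge c'\omega$ for some $c'>0$.

The formulas for $h_s''$ show that $|\partial_sh_s''(y)|$ is $O(y^{s_0-2}(1+|\ln y|))$ for $y\le1$ and $O(y^{\gamma-3}(1+\ln y))$ for $y\ge1$. This bound is finite on $[1/2,2]$, and it is integrable on $(0,\infty)$ because $s_0>1$ and $\gamma<2$.

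Differentiating (8) in $s$ therefore gives $|\partial_sh_s(y)|=O((y-1)^2)$ on $[1/2,2]$ and $|\partial_sh_s(y)|=O(|y-1|)$ everywhere. Hence $|\partial_sh_s|=O(\omega)$, and the lemma follows. ∎

**Lemma 8 (Sign criterion).** *Define*
$$m_n(s)=M_n(s)-1,\qquad \Psi_n(s)=\partial_sM_n(s)-\beta M_n(s).$$
*There is $C_1=C_1(g,q)$ such that:*

1. *if $\Psi_0(\gamma)<-C_1m_0(\gamma)$, then $\delta$ is not informative;*
2. *if $\Psi_0(\gamma)>C_1m_0(\gamma)$, then $\delta$ is informative.*

*Proof.* Fix $s\in[s_0,\gamma]$, and put $\kappa=gq^s\ge1$. Let
$$D_n=\mathbb E\,h_s(\Lambda_n),\qquad N_n=\mathbb E(1-q+q\Lambda_n)^s\ge1 .$$
These expectations are finite sums. By Lemma 7, $D_n\ge0$ and $|\partial_sD_n|\le C_0D_n$. Since $\mathbb E\Lambda_n=1$, the definition of $h_s$ and (3) give
$$N_n=1+q^sm_n-D_n,\qquad M_{n+1}=N_n^g. \tag{9}$$

**Step 1: The recursion for the potential.** From (9),
$$\partial_sM_{n+1}=N_n^{g-1}\big(\kappa\,\partial_sM_n-\kappa\lambda m_n-g\,\partial_sD_n\big),$$
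$$\beta M_{n+1}=N_n^{g-1}\big(\beta+\kappa\beta m_n/g-\beta D_n\big).$$
Subtracting and using $\lambda+\beta/g=\beta$, we obtain
$$\Psi_{n+1}=N_n^{g-1}\big(\kappa\Psi_n+(\kappa-1)\beta+e_n\big), \tag{10}$$
where $e_n=\beta D_n-g\,\partial_sD_n$. Thus $|e_n|\le C_1gD_n$ with $C_1=C_0+\beta/g$.

**Step 2: The errors telescope.** Since $N_n\ge1$,
$$m_{n+1}=N_n^g-1\le gN_n^{g-1}(N_n-1)=N_n^{g-1}(\kappa m_n-gD_n).$$
Put $\Gamma_n=\prod_{i<n}(\kappa N_i^{g-1})$, so that $\Gamma_0=1$ and $\Gamma_n\ge\kappa^n$. Dividing by $\Gamma_{n+1}$ gives
$$\frac{gD_n}{\kappa\Gamma_n}\le\frac{m_n}{\Gamma_n}-\frac{m_{n+1}}{\Gamma_{n+1}} .$$
As $m_n\ge0$, it follows that
$$\sum_{n\ge0}\frac{|e_n|}{\kappa\Gamma_n}\le C_1m_0.$$
Now divide (10) by $\Gamma_{n+1}$ and sum. The term $(\kappa-1)\beta$ is nonnegative and vanishes at $s=\gamma$. Hence, for all $n$,
$$\Psi_n/\Gamma_n\ge\Psi_0-C_1m_0\qquad(s_0\le s\le\gamma), \tag{11}$$
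$$\Psi_n/\Gamma_n\le\Psi_0+C_1m_0\qquad(s=\gamma). \tag{12}$$

**Step 3: The two cases.** In case 1, (12) gives $\partial_sM_n(\gamma)\le\beta M_n(\gamma)$ for every $n$. The function $s\mapsto\ln M_n(s)$ is convex and vanishes at $s=1$, so
$$\ln M_n(\gamma)\le(\gamma-1)\frac{\partial_sM_n(\gamma)}{M_n(\gamma)}\le(\gamma-1)\beta .$$
All moments of order at most $\gamma$ are therefore bounded, and $\delta$ is not informative.

In case 2, continuity gives $\Psi_0(s)>C_1m_0(s)$ for some $s\in(s_0,\gamma)$. For this $s$ we have $\kappa>1$, so (11) yields
$$\mathbb E[\Lambda_n^s\ln\Lambda_n]\ge\Psi_n\ge\kappa^n(\Psi_0-C_1m_0)\to\infty .$$
Take $s'\in(s,\gamma)$. Since $y^s\ln y\le y^{s'}/(s'-s)$, we get $M_n(s')\to\infty$, and $\delta$ is informative. ∎

We can now finish the proof of Theorem 2. Fix $x>0$, take $\delta=x\,\delta_*(\eta)$, and let $\eta\to0$. The variable $\Lambda_0$ equals $r=1+\delta(1-\eta)/\eta$ with probability $\eta$ and equals $1-\delta$ otherwise.

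We have $\delta\to0$ and $r\sim\delta/\eta$. Since $\beta\gamma=g\ln g/(g-1)$,
$$\eta r^\gamma\sim\delta^\gamma\eta^{1-\gamma}=\frac{x^\gamma\beta\gamma}{\ln(1/\eta)},\qquad \ln r\sim\frac{\ln(1/\eta)}{\gamma}.$$
Consequently,
$$M_0(\gamma)=\eta r^\gamma+(1-\eta)(1-\delta)^\gamma\to1,$$
$$\partial_sM_0(\gamma)=\eta r^\gamma\ln r+(1-\eta)(1-\delta)^\gamma\ln(1-\delta)\to\beta x^\gamma .$$
Thus $m_0(\gamma)\to0$ and $\Psi_0(\gamma)\to\beta(x^\gamma-1)$.

By Lemma 8, for all sufficiently small $\eta$, the rate $x\delta_*$ is informative if $x>1$ and is not informative if $x<1$. Informativeness is monotone in $\delta$, so $\delta_c/\delta_*\to1$. ∎

### D. Proof of Proposition 3

Fix the source, and let $I_t$ be the set of nodes in the infected state at time $t$. Given the epidemic, the density of $\mathbf Y$ with respect to $P$ is $\prod_{v\in I_t}(1+\delta\chi_v)$.

**(a)** Let $I_t'$ come from an independent epidemic with the same source. The unconditional density has second moment
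$$\mathbb E(1+x)^{|I_t\cap I_t'|},\qquad x=\delta^2(1-\eta)/\eta\le c .$$
An infected node eventually infects a given child with probability $\bar q$. The set $\mathcal K$ of nodes ever infected in both epidemics is therefore a branching process with bounded offspring, whose mean away from the root is $g\bar q^{\,2}<1$. Its total size has a finite exponential moment, so we can choose $c>0$ with $\mathbb E(1+c)^{|\mathcal K|}<\infty$.

Since $\mathcal K$ is finite and $p>0$, the set $I_t\cap I_t'\subseteq\mathcal K$ is almost surely empty for all large $t$. By dominated convergence, the second moment tends to $1$. Hence the law of $\mathbf Y$ converges to $P$ in total variation, and the rest of the proof of Theorem 1(b) applies unchanged.

**(b)** Each factor $1+\delta\chi_v$ is at most $1/\eta$, and $|I_t|\le|B(v^*,t)|\le3g^t$. The density of $\mathbf Y$ given $\mathcal S$ is therefore at most $\eta^{-3g^t}$. Averaging over the source bounds the success probability by
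$$\eta^{-3g^t}\cdot\frac{3g^r}{|W|}.$$
This tends to zero when $g^t\le\sqrt{\ln|W|}$. ∎

## VI. Conclusion

In this paper, we determined how far the sparse-observation guarantee of [1] extends to independent false reports of known rate on bounded-degree trees. A single critical sampling rate separates bounded error, uniformly over the heterogeneous class, from blind guessing on a homogeneous instance. This rate is zero exactly when $gq^2\ge1$. Otherwise we found its exact asymptotics as the false-report rate tends to zero. Our results do not cover the critical value $\delta=\delta_c$ itself, unknown or node-dependent false-report rates, or networks with cycles.
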